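\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ones}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\gw}{\operatorname{gw}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\greedy}{\texttt{GMWM}}

\title{Graph Matching on the simplex at noise level $n^{-o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Araya and Tyagi proposed to match two graphs by relaxing the quadratic assignment problem to the unit simplex and running entropic mirror descent. They proved exact recovery, for the minimizer and for the first iterate, when the inputs are Gaussian and noiseless. We extend both guarantees to noisy inputs.

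Our main result is that two iterations of their algorithm, with explicit step sizes, exactly recover the hidden permutation with high probability at every noise level $\sigma\le\exp(-C\sqrt{\log n\log\log n})=n^{-o(1)}$. This holds for correlated Gaussian Wigner matrices, and for correlated Erd\H{o}s-R\'enyi graphs down to average degree $n^{o(1)}$. Published guarantees for the unregularized simplex, hypercube and Birkhoff relaxations all require $\sigma\ll n^{-1/2}$.

For the minimizer, we show that a nonnegative matrix which almost commutes with a GOE matrix is close to a multiple of the identity. It follows that the rounded minimizer is correct on all but $n^{2/3}$ vertices for $\sigma\le n^{-1/3}/\operatorname{polylog}n$, and on all vertices for $\sigma\le n^{-1/2}/\operatorname{polylog}n$. These two statements remain true for adversarial noise of the same size.
\end{abstract}

\section{Introduction}

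Let $A,B\in\R^{n\times n}$ be the symmetric adjacency matrices of two weighted graphs on $[n]=\{1,\dots,n\}$. The Graph Matching problem asks for a permutation matrix $X$ minimizing
\[
E(X):=\|AX-XB\|_F^2 .
\]
This is NP-hard in general. In the statistical version, $B$ is a noisy copy of $A$ whose vertices have been relabeled by an unknown permutation matrix $X^*$, and the aim is to find $X^*$.

\paragraph{Relaxation and rounding.} A widely used strategy is to minimize $E$, exactly or approximately, over a convex set, and then to round the resulting similarity matrix to a permutation. Keeping the constraints $X_{ij}\ge0$ improves the accuracy in experiments and makes a ridge penalty unnecessary. It also removes the closed formula for the solution, which makes the effect of noise hard to analyze.

\paragraph{The simplex relaxation and mirror descent.} Araya and Tyagi \cite{AT} introduced the problem
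\begin{equation}\label{eq:simplex}
\min\{E(X):\ X_{ij}\ge0\text{ for all }i,j,\ \ones^TX\ones=1\},
\end{equation}
together with an algorithm, \texttt{EMDGM}, that applies entropic mirror descent (EMD) to it and rounds greedily. For a GOE matrix $A$ and $B={X^*}^TAX^*$, they showed that $X^*/n$ is the only solution of \eqref{eq:simplex} with high probability \cite[Theorem 1]{AT}, and that the first EMD iterate rounds to $X^*$ \cite[Theorem 2]{AT}. The first two open questions in their paper ask for guarantees with noise and for other random graph models.

\paragraph{Contributions.} We give such guarantees. The models and the noise level $\sigma$ are defined in Section \ref{sec:models}.
\begin{itemize}
\item Two updates of \texttt{EMDGM} recover $X^*$ exactly when $\sigma\le\exp(-C\sqrt{\log n\log\log n})$, and in particular when $\sigma\le n^{-\epsilon}$ for any fixed $\epsilon>0$ (Theorem \ref{thm:emd}). The objective, initialization, update and rounding are those of \cite{AT}. The step sizes depend only on $n$.
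\item This result covers a general class of correlated Wigner matrices, including standardized Erd\H{o}s-R\'enyi graphs. For these graphs \cite{AT} gives no exact recovery guarantee, even without noise.
\item We prove a quantitative form of the uniqueness theorem of \cite{AT} (Theorem \ref{thm:gap}). It yields recovery by the minimizer of \eqref{eq:simplex} under adversarial perturbations (Theorem \ref{thm:min}). For Gaussian noise, recovery is almost exact up to $\sigma=n^{-1/3}$ and exact up to $\sigma=n^{-1/2}$, ignoring logarithms.
\end{itemize}

\subsection{Related work}

\paragraph{Unregularized relaxations.} Varma, Waldspurger and Massouli\'e \cite{VWM} proved that the Birkhoff relaxation recovers all but $o(n)$ vertices for $\sigma\le n^{-1-\epsilon}$. They also showed that its minimizer is far from $X^*$ for $\sigma\ge n^{-1/2+\epsilon}$. The closest work to ours is by Massouli\'e, Varma, Vassaux and Waldspurger \cite{MVVW}, who extended the positive result to $\sigma=o(n^{-1/2}/\log^4n)$ for the Birkhoff polytope and a constrained hypercube. For the simplex they obtained a trace bound and left open whether the minimizer is close to the truth in Frobenius norm. Remark \ref{rem:gauss} answers this question. We borrow from them the projection onto pairs of eigenvectors with nearby eigenvalues.

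\paragraph{Other algorithms.} Methods of a different kind tolerate more noise than we obtain here. GRAMPA, which drops positivity and adds a ridge penalty, succeeds for $\sigma\le c/\log n$ in the Gaussian model \cite{FMWX1} and has universal guarantees \cite{FMWX2}. Purpose-built algorithms handle constant noise \cite{DL,MWXY}, and the information-theoretic thresholds are known \cite{WXY}. The quantity that separates vertices in our analysis compares the degrees of their neighbors. In this respect the second EMD iterate resembles the degree profile method of Ding, Ma, Wu and Xu \cite{DMWX}.

\subsection{Notation}

We write $\ell=\log n$ and assume throughout that $n$ exceeds a sufficiently large absolute constant. The letter $C$ denotes absolute constants. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for every fixed $D$, uniformly in any indices involved. The all-ones vector and matrix are $\ones$ and $J$, and $e_1,\dots,e_n$ is the canonical basis. The symbols $\odot$ and $\exp_\odot$ denote the entrywise product and exponential. We use $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. For matrices, $\|\cdot\|_{\max}$ and $\|\cdot\|_{1,1}$ are the maximum and the sum of the absolute entries. The standard probabilistic inequalities that we invoke can be found in \cite{V}.

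\section{Algorithms}

\subsection{Greedy rounding}

The procedure $\greedy$ repeatedly picks a largest remaining entry of its input, matches the corresponding row and column, and deletes both. Relabeling the vertices of $B$ only permutes the columns of the minimizers and iterates considered below. We therefore take $X^*=\id$ in all proofs.

\begin{lemma}\label{lem:round}
Let $S\in\R^{n\times n}$.
\begin{enumerate}[label=(\roman*)]
\item If $\max(S_{ii},S_{jj})>\max(S_{ij},S_{ji})$ for all $i\ne j$, then $\greedy(S)=\id$.
\item If $\|S-\id\|_F\le\rho$, then $\greedy(S)$ differs from $\id$ on at most $8\rho^2$ vertices, and on none if $\rho<1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is \cite[Lemma 2(i)]{AT}: the hypothesis puts the maximum of every principal submatrix on its diagonal. For (ii), at most $4\rho^2$ entries of $S-\id$ have modulus at least $1/2$. If none of them lies in row $i$ or column $i$, then $S_{ii}$ is the strict maximum of both. It is then the first entry picked from either.
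\end{proof}

\subsection{Mirror descent with two updates}

Put $\cH_B(X):=A^2X+XB^2-2AXB$, which is half the gradient of $E$. The iteration of \cite{AT} is
\begin{equation}\label{eq:emd}
X^{(0)}=J/n^2,\qquad X^{(k+1)}=\frac{X^{(k)}\odot\exp_\odot\big(-\gamma_k\cH_B(X^{(k)})\big)}{\big\|X^{(k)}\odot\exp_\odot\big(-\gamma_k\cH_B(X^{(k)})\big)\big\|_{1,1}} .
\end{equation}
The algorithm \texttt{EMDGM} applies $\greedy$ to the iterate with the smallest value of $E$. We perform two updates, with $\gamma_0=\alpha n^2$ and $\gamma_1=\beta n^2$, where
\begin{equation}\label{eq:param}
K=\big\lceil\sqrt{\ell/\log\ell}\,\big\rceil,\qquad M=\ell^{5K},\qquad \alpha=\ell^{-5},\qquad\beta=M^{-30}.
\end{equation}
Note that $M=n^{o(1)}$, that $M$ exceeds every fixed power of $\ell$, and that $M^K\ge n^5$. The noise level that we can tolerate is
\[
\omega:=M^{-45}=\exp\big(-(225+o(1))\sqrt{\log n\log\log n}\big).
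\]
We have not optimized the constants.

\subsection{Generative models}\label{sec:models}

We describe the models for $X^*=\id$. In general one observes $A$ and ${X^*}^TBX^*$.

\paragraph{Correlated Gaussian Wigner (CGW) model.} A $\operatorname{GOE}(n)$ matrix is symmetric, with independent centered Gaussian entries on and above the diagonal, of variance $2/n$ and $1/n$ respectively. In this model $B=A+\sigma Z$, where $A$ and $Z$ are independent $\operatorname{GOE}(n)$ matrices.

\paragraph{Correlated Erd\H{o}s-R\'enyi (CER) model.} The first graph is $G(n,p)$. To form the second, each edge is deleted with probability $\sigma^2(1-p)$ and each non-edge is added with probability $\sigma^2p$, independently. The matrices $A,B$ are the adjacency matrices, centered and divided by $\sqrt{np(1-p)}$.

\paragraph{A general model.} As in \cite{FMWX2}, we treat both cases through moment assumptions. We say that symmetric matrices $A,B$ satisfy condition (W) if the pairs $(A_{ij},B_{ij})_{i\le j}$ are independent and centered, and
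\[
|A_{ij}|,|B_{ij}|\le\omega,\qquad \E A_{ij}^2\le\frac2n,\qquad\E(A_{ij}-B_{ij})^2\le\frac{2\omega^2}n,\qquad \E A_{ij}^2\ge\frac1{2n}\ \text{ if }i\ne j.
\]
In the CER model, $\E A_{ij}^2=1/n$ and $\E(A_{ij}-B_{ij})^2=2\sigma^2/n$ for $i\neq j$. Hence (W) holds when $\sigma\le\omega$ and $np(1-p)\ge\omega^{-2}$. In the CGW model with $\sigma\le\omega$, replace by zero the entries of $A$ and $Z$ of modulus above $n^{-1/4}$. This changes nothing w.o.p., and the resulting pair satisfies (W).

\section{Theoretical results}

Section \ref{sec:min} concerns the minimizer of \eqref{eq:simplex}, and Section \ref{sec:emd} contains the main result, on EMD. The two can be read independently.

\subsection{Stability of the solution of simplex Graph Matching}\label{sec:min}

Theorem 1 of \cite{AT} says that a nonnegative matrix commuting with $A$ is a multiple of the identity. We prove a stable version.

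\begin{theorem}\label{thm:gap}
Let $A\sim\operatorname{GOE}(n)$. With probability $1-o(1)$, every $X\in\R^{n\times n}$ with nonnegative entries satisfies
\[
\Big\|X-\frac{\Tr X}{n}\id\Big\|_F\le\ell^{10}\,\|AX-XA\|_F .
\]
\end{theorem}

The proof shows that a counterexample would be almost sparse, and that a sparse traceless matrix cannot almost commute with $A$. Set $\eta=\ell^{-5}$ and $s=\lfloor\sqrt\eta\,n\rfloor$. Let $\cS$ be the set of $Y\in\R^{n\times n}$ with $\|Y\|_F\le1$ and at most $s$ nonzero entries in each column. Write $A=\sum_a\lambda_av_av_a^T$ with ordered eigenvalues, let $V$ have columns $v_a$, and put $I_a=\{b:|\lambda_b-\lambda_a|\le\eta\}$. The next two lemmas are proved in Appendices \ref{app:spec} and \ref{app:chaos}.

\begin{lemma}\label{lem:spec}
With probability $1-o(1)$, we have $\|A\|_\op\le3$ and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\sum_{b\in I_a}\langle v_b,\ones\rangle^2\le4\eta n$ for all $a$.
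\item The submatrices $V_{T,I_a}$ have operator norm $o(1)$, uniformly over $a$ and $|T|\le n/\ell$.
\item $|Ax|\ge|x|/2$ for all $x$ with at most $s$ nonzero coordinates.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:chaos}
We have $\E\sup_{Y\in\cS}\big|\langle AY,YA\rangle-(\Tr Y)^2/n\big|=o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Work on the event where Lemma \ref{lem:spec} holds and the supremum in Lemma \ref{lem:chaos} is $o(1)$. Suppose that the inequality fails for $X$, and put $Y=X-(\Tr X/n)\id$. After scaling, $\|Y\|_F=1$ and $\|AY-YA\|_F\le\eta^2$.

Let $Y_\eta=\sum_a\sum_{b\in I_a}(v_a^TYv_b)v_av_b^T$. Since $\|AY-YA\|_F^2=\sum_{a,b}(\lambda_a-\lambda_b)^2(v_a^TYv_b)^2$, we have $\|Y-Y_\eta\|_F\le\eta$. By Cauchy--Schwarz and Lemma \ref{lem:spec}(i),
\[
|\ones^TY\ones|\le\eta n+\Big(\sum_a\langle v_a,\ones\rangle^2\sum_{b\in I_a}\langle v_b,\ones\rangle^2\Big)^{1/2}\le3\sqrt\eta\,n .
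\]
The off-diagonal entries of $Y$ are nonnegative, so $\|Y\|_{1,1}\le\ones^TY\ones+2\sqrt n\le4\sqrt\eta\,n$.

Call an entry of $Y$ large if its modulus exceeds $\eta^{-1/4}/n$. There are at most $4\eta^{3/4}n^2$ large entries, and the squares of the others sum to at most $4\eta^{1/4}$. The set $T$ of columns with more than $s$ large entries has size at most $4\eta^{1/4}n\le n/\ell$. Let $P_T$ be the corresponding coordinate projection. Each vector $Y_\eta^Tv_a$ lies in the span of $(v_b)_{b\in I_a}$, so Lemma \ref{lem:spec}(ii) gives
\[
\|YP_T\|_F\le\eta+\Big(\sum_a|P_TY_\eta^Tv_a|^2\Big)^{1/2}=o(1).
\]

Let $Y'$ keep only the large entries outside the columns in $T$. Then $Y'\in\cS$ and $\|Y-Y'\|_F=o(1)$, so $\|AY'-Y'A\|_F=o(1)$. As $\Tr Y=0$, we also have $(\Tr Y')^2/n=o(1)$. Lemmas \ref{lem:spec}(iii) and \ref{lem:chaos} now give the contradiction
\[
\|AY'-Y'A\|_F^2\ge\|AY'\|_F^2-2\langle AY',Y'A\rangle\ge\tfrac14-o(1).\qedhere
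\]
\end{proof}

We next add a perturbation, which may depend on $A$ in any way.

\begin{theorem}\label{thm:min}
On the event of Theorem \ref{thm:gap}, the following holds for every symmetric $\Delta$ with $\|\Delta\|_F^2\|\Delta\|_\op\le\ell^{-31}$. Let $B={X^*}^T(A+\Delta)X^*$ and let $\widehat X$ be any solution of \eqref{eq:simplex}. Then $t:=\langle\widehat X,X^*\rangle$ is positive and
\begin{equation}\label{eq:stab}
\Big\|\frac nt\widehat X-X^*\Big\|_F\le6\ell^{10}\|\Delta\|_F+72\ell^{20}\|\Delta\|_F^2 .
\end{equation}
In particular, $\greedy(\widehat X)$ differs from $X^*$ on at most $n^{2/3}$ vertices, and it equals $X^*$ if $\|\Delta\|_F\le\ell^{-10}/20$.
\end{theorem}

\begin{proof}
Write $X=n\widehat X=t\id+Y$ and $W=AX-XB$, and set
\[
\Lambda=\ell^{10},\quad f=\|\Delta\|_F,\quad\varepsilon=\|\Delta\|_\op,\quad y=\|Y\|_F,\quad w=\|W\|_F .
\]
We must bound $y/t$. Since $\varepsilon^3\le f^2\varepsilon\le\ell^{-31}$, we have $\Lambda\varepsilon\le1/2$. Theorem \ref{thm:gap} and the identity $AX-XA=W+X\Delta$ give $y\le\Lambda(w+tf+\varepsilon y)$. Also $\langle J,Y\rangle=(1-t)n$. Hence
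\begin{equation}\label{eq:y}
1-t\le y\le2\Lambda(w+tf).
\end{equation}
First-order optimality in the direction of $\id$ reads $\langle W,-\Delta-W\rangle\ge0$, that is,
\begin{equation}\label{eq:w}
w^2\le-\langle W,\Delta\rangle .
\end{equation}
In particular $w\le f$. If $w\le2tf$, then \eqref{eq:y} gives $t>0$ and $y/t\le6\Lambda f$. So assume that $w>2tf$. Then $t<1/2$, and \eqref{eq:y} yields $y\le3\Lambda w$ and $w\ge1/(6\Lambda)$.

We show that $W$ is nearly antisymmetric by comparing $X$ with $X^T$. The residual of $X^T$ is
\[
W':=AX^T-X^TB=-W^T-H,\qquad H:=2t\Delta+\Delta Y^T+Y^T\Delta .
\]
Since $\widehat X^T$ is feasible, optimality gives $\langle W,W'-W\rangle\ge0$. Using also $\langle W,\Delta\rangle\le0$, we obtain
\[
\|W'-W\|_F^2\le\|W'\|_F^2-w^2=2\langle W^T,H\rangle+\|H\|_F^2\le4\varepsilon yw+\|H\|_F^2 .
\]
As $\|H\|_F\le2tf+2\varepsilon y$, it follows that
\[
\|W+W^T\|_F\le2\|H\|_F+2\sqrt{\varepsilon yw}\le4tf+16\sqrt{\Lambda\varepsilon}\,w .
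\]
Because $\Delta$ is symmetric, \eqref{eq:w} now gives $w^2\le2tf^2+8f\sqrt{\Lambda\varepsilon}\,w$. By hypothesis, $8f\sqrt{\Lambda\varepsilon}\le8/(\Lambda\sqrt\ell)\le w/2$. Thus $w^2\le4tf^2$, so $t>0$ and $y/t\le12\Lambda f^2/w\le72\Lambda^2f^2$. This proves \eqref{eq:stab}.

Finally, $f^3\le\sqrt n f^2\varepsilon\le\sqrt n\,\ell^{-31}$, so the right side of \eqref{eq:stab} is $o(n^{1/3})$. It is below $1/2$ when $\Lambda f\le1/20$. Both rounding statements follow from Lemma \ref{lem:round}(ii).
\end{proof}

\begin{remark}[Gaussian noise]\label{rem:gauss}
In the CGW model, $\|\Delta\|_F\le2\sigma\sqrt n$ and $\|\Delta\|_\op\le3\sigma$ w.o.p. Theorem \ref{thm:min} thus gives almost exact recovery for $\sigma\le n^{-1/3}\ell^{-11}$ and exact recovery for $\sigma\le n^{-1/2}\ell^{-11}$. In the latter range, \eqref{eq:y} and $w\le f$ also give $\|n\widehat X-X^*\|_F^2\le(1+\sqrt n)^2y^2=o(n)$. Up to the power of the logarithm, this is the guarantee left open in \cite{MVVW}.
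\end{remark}

\begin{remark}[Adversarial noise]
The condition for exact recovery in Theorem \ref{thm:min} is optimal up to logarithms. Indeed, a perturbation of bounded Frobenius norm can exchange two vertices of $A$.
\end{remark}

\subsection{Noisy EMD dynamics}\label{sec:emd}

\begin{theorem}[Main result]\label{thm:emd}
Run two updates of \eqref{eq:emd} with $\gamma_0=\alpha n^2$ and $\gamma_1=\beta n^2$, as in \eqref{eq:param}. Assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item the CGW model with $\sigma\le\omega$;
\item the CER model with $\sigma\le\omega$ and $np(1-p)\ge\omega^{-2}$;
\item any model satisfying \textup{(W)}.
\end{enumerate}
Then, with probability at least $1-n^{-2}$, the iterate $X^{(2)}$ has the smallest objective value and $\greedy(X^{(2)})=X^*$. In particular, \texttt{EMDGM} returns $X^*$.
\end{theorem}

By Section \ref{sec:models}, it suffices to assume (W) and to bound the failure probability by $O(n^{-3})$. Define
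\[
\Theta_B=-\cH_B(J),\qquad Q_B=\exp_\odot(\alpha\Theta_B),
\]
so that $X^{(1)}$ is proportional to $Q_B$. Let $\cH_A,\Theta_A,Q_A$ be the same objects with $B$ replaced by $A$. In terms of $d=A\ones$ and $h=A^2\ones$,
\[
(\Theta_A)_{ij}=2d_id_j-h_i-h_j .
\]

The first iterate sees vertex $i$ only through the point $(d_i,h_i)$. Some of these $n$ points are polynomially close to each other, so the margin in Lemma \ref{lem:round}(i) is polynomially small after one update. The second update adds a positive term to the margin, and also a term of uncontrolled sign. We will see that the latter is small on the pairs that the first update fails to separate, while the former is at least $n^{-o(1)}$ on all pairs.

We first record entrywise estimates, proved in Appendix \ref{app:reg}.

\begin{lemma}\label{lem:reg}
Under \textup{(W)}, the following hold w.o.p.
\begin{enumerate}[label=(\roman*)]
\item $\|A\|_\op,\|B\|_\op\le\ell$, $\|d\|_\infty\le\ell^2$ and $\|h\|_\infty\le\ell^3$. The same is true w.o.p.\ if a fixed symmetric set of entries of $A$ is replaced by zeros.
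\item $\|\Theta_A\|_{\max}$, $\|\Theta_B\|_{\max}$ and $\|\cH_A(Q_A)\|_{\max}$ are at most $\ell^3$.
\item $\|\Theta_B-\Theta_A\|_{\max}$ and $\|\cH_B(Q_B)-\cH_A(Q_A)\|_{\max}$ are at most $\omega\ell^3$.
\item $|(A^2Q_A)_{ki}-(A^2Q_A)_{kj}|\le\ell\,(|d_i-d_j|+|h_i-h_j|)$ for all $i,j,k$.
\end{enumerate}
\end{lemma}

The next proposition bounds the positive term from below.

\begin{proposition}\label{prop:sep}
Under \textup{(W)}, with probability at least $1-n^{-3}$, all $i\ne j$ satisfy
\[
R_{ij}:=(e_i-e_j)^TAQ_AA(e_i-e_j)\ge M^{-14}.
\]
\end{proposition}

\begin{proof}
Fix $i\neq j$ and let $y=A(e_i-e_j)$. Define
\[
\varphi(x,t)=e^{-\alpha t}(1,x,\dots,x^K)\in\R^{K+1},\qquad F=\sum_ky_k\varphi(d_k,h_k).
\]
Expanding $e^{2\alpha d_kd_l}$ in a power series gives
\[
R_{ij}=\sum_{m\ge0}\frac{(2\alpha)^m}{m!}\Big(\sum_ky_ke^{-\alpha h_k}d_k^m\Big)^2\ge\ell^{-6K}|F|^2 .
\]
By a union bound over the unordered pairs, it is enough to prove that
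\begin{equation}\label{eq:goal}
\PP\big(|F|\le M^{-6}/2\big)\le2n^{-5}.
\end{equation}
On the box $[-\ell^2,\ell^2]\times[-\ell^3,\ell^3]$, the map $\varphi$ and its partial derivatives of order at most two have norm at most $2\sqrt{K+1}\,\ell^{2K}\le\sqrt M$.

\paragraph{Linearizing in a few edges.} The vectors $d,h$ depend on $y$. To handle this, we use only the randomness of a small fraction of the edges at $i$. Let $\mu=M^{-8}$ and fix $U\subset[n]\setminus\{i,j\}$ with $|U|=\lceil\mu n\rceil$. Put $a_k=A_{ik}$ for $k\in U$ and $a_k=0$ otherwise. Then
\[
\tilde A=A-e_ia^T-ae_i^T
\]
is independent of $a$. Define $\tilde d,\tilde h,\tilde y$ from $\tilde A$ as $d,h,y$ were defined from $A$. Write $\tilde\varphi_k$, $\partial_1\tilde\varphi_k$, $\partial_2\tilde\varphi_k$ for $\varphi$ and its derivatives at $(\tilde d_k,\tilde h_k)$. With $\bar a=\ones^Ta$, we have $y=\tilde y+a$ and, for $k\ne i$,
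\begin{equation}\label{eq:incr}
d_k-\tilde d_k=a_k,\qquad h_k-\tilde h_k=(\tilde Aa)_k+\bar a\tilde A_{ki}+d_ia_k .
\end{equation}
Lemma \ref{lem:reg}(i) applies to both $A$ and $\tilde A$. Bernstein's inequality gives $|a|\le3\sqrt\mu$ and $|\bar a|\le\ell\sqrt\mu$ w.o.p. The squares of the increments \eqref{eq:incr} therefore sum to $O(\ell^4\mu)$. Since $|y_i|$ and all $|\tilde y_k|$ are at most $2\omega$, Taylor's formula yields, w.o.p.,
\[
F=\tilde F+\sum_{k\in U}a_k(\tilde\varphi_k+c)+\sum_{k\in U}a_kg_k+d_i\sum_{k\in U}a_kg_k'+O\big(\sqrt M(\omega+\ell^4\mu)\big),
\]
where
\begin{gather*}
\tilde F=\sum_{l\ne i}\tilde y_l\tilde\varphi_l,\qquad c=\sum_{l\ne i}\tilde y_l\tilde A_{li}\,\partial_2\tilde\varphi_l,\\
g_k=\tilde y_k\,\partial_1\tilde\varphi_k+\sum_{l\ne i}\tilde A_{kl}\tilde y_l\,\partial_2\tilde\varphi_l,\qquad g_k'=\tilde y_k\,\partial_2\tilde\varphi_k .
\end{gather*}
These vectors are functions of $\tilde A$, and $\sum_{k\in U}(|g_k|^2+|g_k'|^2)=O(\ell^4M)$ w.o.p. Apply Hoeffding's inequality to each coordinate, conditionally on $\tilde A$, using $|a_k|\le\omega$. It shows that the two terms containing $g_k$ and $g'_k$ are $O(\omega\ell^5\sqrt M)$ w.o.p. Consequently, w.o.p.,
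\begin{equation}\label{eq:lin}
\Big|F-\tilde F-\sum_{k\in U}a_k(\tilde\varphi_k+c)\Big|\le M^{-7}.
\end{equation}

\paragraph{Nondegeneracy of the coefficients.} We claim that, w.o.p.,
\begin{equation}\label{eq:gram}
\sum_{k\in U}\langle\xi,\tilde\varphi_k\rangle^2\ge6|U|M^{-2}|\xi|^2\qquad\text{for all }\xi\in\R^{K+1}.
\end{equation}
Condition on the entries of $A$ in $U\times U$. The variables $(\tilde d_k)_{k\in U}$ are then independent. Each is a constant plus a sum of independent terms bounded by $\omega$, with total variance at least $1/4$. By the Berry--Esseen theorem, each falls in any given interval of length $1/\ell$ with probability at most $C/\ell$. Cover $[-\ell^2,\ell^2]$ by $O(\ell^3)$ consecutive intervals of this length and apply Hoeffding's inequality, noting that $|U|\ge\sqrt n$. We find that, w.o.p., every interval of length $2/\ell$ contains at most $C|U|/\ell$ of these variables.

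Let $|\xi|=1$ and factor $P(x)=\sum_{m=0}^K\xi_mx^m=c_0\prod_r(x-z_r)$ over $\mathbb C$. Then $1\le\sum_m|\xi_m|\le|c_0|\prod_r(1+|z_r|)$. If $|x|\le\ell^2$ and $x$ is at distance at least $1/\ell$ from every root, then
\[
1+|z_r|\le1+\ell^2+|x-z_r|\le2\ell^3|x-z_r|\quad\text{for all }r,
\]
and hence $|P(x)|\ge(2\ell^3)^{-K}$. This applies to $x=\tilde d_k$ for all but $CK|U|/\ell\le|U|/2$ indices $k\in U$. Since $e^{-\alpha\tilde h_k}\ge1/2$, the left side of \eqref{eq:gram} is at least $|U|(2\ell^3)^{-2K}/8$. The claim follows.

\paragraph{The small ball estimate.} We use the characteristic function method of Esseen and Hal\'asz \cite{H}. Condition on a matrix $\tilde A$ satisfying Lemma \ref{lem:reg}(i) and \eqref{eq:gram}. Choose a $K$-dimensional subspace of $\R^{K+1}$ orthogonal to $c$. Let $\Pi$ be the orthogonal projection onto it, and let $\xi$ be an independent standard Gaussian vector in it. Put $\zeta=\Pi(\tilde F+\sum_ka_k\tilde\varphi_k)$ and $r=M^{-6}$. Then
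\[
\PP(|\zeta|\le r)\le\sqrt e\;\E e^{-|\zeta|^2/(2r^2)}\le\sqrt e\;\E_\xi\prod_{k\in U}\Big|\E_{a_k}e^{\mathrm i a_k\langle\xi,\tilde\varphi_k\rangle/r}\Big| .
\]
We have $\cos x\le1-x^2/3$ for $|x|\le2$. If $a_k'$ is an independent copy of $a_k$ and $|t|\le1/\omega$, this gives
\[
|\E e^{\mathrm ita_k}|^2=\E\cos\big(t(a_k-a_k')\big)\le e^{-t^2/(3n)} .
\]
W.o.p.\ $|\xi|\le\ell$, and then $|\langle\xi,\tilde\varphi_k\rangle|/r\le1/\omega$ for all $k$. In that case \eqref{eq:gram} bounds the product by
\[
\exp(-\mu M^{-2}|\xi|^2/r^2)=\exp(-M^2|\xi|^2),
\]
whose mean is $(1+2M^2)^{-K/2}\le M^{-K}\le n^{-5}$. On the event \eqref{eq:lin}, the inequality $|F|\le r/2$ implies $|\zeta|\le r$. As $\sqrt e<2$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:emd}]
Work on the events of Lemma \ref{lem:reg} and Proposition \ref{prop:sep}. The mean $z$ of the entries of $Q_B$ lies in $[1/2,2]$. With $\beta'=\beta/z$, the iterate $X^{(2)}$ is proportional to $\exp_\odot(S)$, where
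\[
S=\alpha\Theta_B-\beta'\cH_B(Q_B).
\]
The symmetric matrix $S^0=\alpha\Theta_A-\beta'\cH_A(Q_A)$ satisfies $\|S-S^0\|_{\max}\le\omega$, by Lemma \ref{lem:reg}(iii).

Fix $i\ne j$ and let $v=e_i-e_j$. The margin of a symmetric matrix $N$ at this pair is
\[
m(N):=\max(N_{ii},N_{jj})-N_{ij}=\tfrac12v^TNv+\tfrac12|N_{ii}-N_{jj}| .
\]
In particular,
\begin{equation}\label{eq:m1}
m(\Theta_A)=(d_i-d_j)^2+\big|d_i^2-d_j^2-(h_i-h_j)\big| .
\end{equation}
We show that $m(S^0)\ge M^{-44}/4$.

\paragraph{Pairs separated by the first update.} If $\alpha\,m(\Theta_A)\ge3\beta'\ell^3$, then Lemma \ref{lem:reg}(ii) gives
\[
m(S^0)\ge\alpha\,m(\Theta_A)-2\beta'\ell^3\ge\beta'\ell^3\ge M^{-30}.
\]

\paragraph{The remaining pairs.} Otherwise $m(\Theta_A)\le6\beta\ell^8\le1$. By \eqref{eq:m1} and $|d_i+d_j|\le2\ell^2$,
\[
|d_i-d_j|+|h_i-h_j|\le4\ell^2\sqrt{m(\Theta_A)}\le10\ell^6M^{-15}.
\]
Lemma \ref{lem:reg}(iv), for $k=i$ and $k=j$, then gives $|v^TA^2Q_Av|\le20\ell^7M^{-15}$. Since $v^T\Theta_Av\ge0$,
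\[
m(S^0)\ge\tfrac12v^TS^0v\ge\beta'\big(R_{ij}-v^TA^2Q_Av\big)\ge\tfrac14M^{-44}.
\]

\paragraph{Concluding the proof.} As $M^{-44}/4>2\omega$, the matrix $S$ satisfies the hypothesis of Lemma \ref{lem:round}(i). So does $X^{(2)}$, and hence $\greedy(X^{(2)})=\id$.

It remains to compare objective values. Let $Y=n^2X^{(k)}$, $Y'=n^2X^{(k+1)}$ and $\kappa=\gamma_k/n^2\le\ell^{-5}$, where $k\in\{0,1\}$. The entries of $\alpha\Theta_B$ and $S$ are $o(1)$, so those of $Y$ and $Y'$ lie in $(0,2]$. Taking logarithms entrywise and using $\langle J,Y'-Y\rangle=0$, we get
\[
E(Y')-E(Y)=-\frac2\kappa\langle\log Y'-\log Y,Y'-Y\rangle+E(Y'-Y)\le\Big(4\ell^2-\frac1\kappa\Big)\|Y'-Y\|_F^2 .
\]
Each update therefore strictly decreases $E$ or leaves the iterate unchanged.
\end{proof}

\begin{remark}[Role of the rounding condition]
The proof uses the full condition of Lemma \ref{lem:round}(i). Its averaged form $v^TSv>0$, which suffices in the noiseless proof of \cite{AT}, discards the second term of \eqref{eq:m1}. That term is what controls $h_i-h_j$.
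\end{remark}

\section{Concluding remarks}

Mirror descent on the simplex recovers the hidden matching at noise $n^{-o(1)}$, with no regularizer and without Gaussian assumptions. The minimizer of the relaxation is also stable under adversarial perturbations. The following questions remain open.
\begin{itemize}
\item Theorem \ref{thm:emd} concerns the second iterate. We do not prove that the exact minimizer tolerates the same noise.
\item Our bounds are asymptotic, and $\omega$ is smaller than every negative power of $\log n$. The experiments of \cite{AT}, which use many steps of comparable size, suggest that longer runs tolerate more noise.
\item Condition (W) excludes Erd\H{o}s-R\'enyi graphs of polylogarithmic average degree. They would require a different small ball estimate.
\end{itemize}

\appendix

\section{Proof of Lemma \ref{lem:spec}}\label{app:spec}

The bound $\|A\|_\op\le3$ is standard. We use the isotropic local semicircle law \cite[Theorem 2.12]{BEKYY}, in its form uniform in $z$, for the matrix $\sqrt{n/(n+1)}\,A$. It implies that for each deterministic unit vector $u$, w.o.p.,
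\[
|u^T(A-z)^{-1}u-m_{\mathrm{sc}}(z)|\le n^{-1/4}\qquad\text{whenever }|\operatorname{Re}z|\le3,\ \operatorname{Im}z=\eta .
\]
Here $m_{\mathrm{sc}}$ is the Stieltjes transform of the semicircle law, and $|m_{\mathrm{sc}}|\le1$. Taking imaginary parts at $z=\lambda_a+\mathrm i\eta$ gives $\sum_{b\in I_a}\langle v_b,u\rangle^2\le4\eta$. The choice $u=\ones/\sqrt n$ proves (i). Summing over $u=e_1,\dots,e_n$ shows that $|I_a|\le4\eta n$.

For (ii), give the eigenvectors independent random signs, so that $V$ is Haar distributed. For fixed unit vectors $x,x'$ we have $\PP(|x^TVx'|>t)\le2e^{-nt^2/2}$. There are $e^{o(n)}$ ways to choose a set $T$ with $|T|\le n/\ell$, an interval $I$ of at most $4\eta n$ indices, and points $x,x'$ in $1/4$-nets of the unit spheres of $\R^T$ and $\R^I$. The norm $\|V_{T,I}\|_\op$ is at most twice the maximum of $|x^TVx'|$ over the nets. A union bound, with $t\to0$ slowly enough, proves (ii).

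For (iii), let $|T|=s$. The block $A_{T^c,T}$ has independent $\mathcal N(0,1/n)$ entries. Its smallest singular value is at least $(\sqrt{n-s}-\sqrt s-t)/\sqrt n$ with probability at least $1-e^{-t^2/2}$. Take $t=\sqrt n/4$ and a union bound over the $e^{o(n)}$ sets $T$.\qed

\section{Proof of Lemma \ref{lem:chaos}}\label{app:chaos}

Put $\theta=\sqrt{(s/n)\log(en/s)}$, and note that $\theta\ell\to0$. For $\cU\subset\R^{n\times r}$, let $\gw(\cU)=\E\sup_{U\in\cU}\langle\Gamma,U\rangle$, where $\Gamma$ has independent standard Gaussian entries. Write $\Gamma_T$ for the restriction of $\Gamma$ to the rows in $T$. Gaussian concentration and a union bound give
\begin{equation}\label{eq:sub}
\Big(\E\max_{|T|=s}\|\Gamma_T\|_\op^2\Big)^{1/2}\le C(\sqrt r+\theta\sqrt n).
\end{equation}
We also need a bound of Chevet type. Suppose that $0\in\cU$ and that all elements of $\cU$ have operator norm at most $\tau$. Then, for $G\sim\operatorname{GOE}(n)$,
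\begin{equation}\label{eq:chevet}
\E\sup_{U,U'\in\cU}|\langle G,UU'^T\rangle|\le C\tau n^{-1/2}\gw(\cU).
\end{equation}
This follows from the Sudakov--Fernique inequality, since $\E\langle G,N\rangle^2\le2\|N\|_F^2/n$ for every $N$, and
\[
\|U_1U_1'^T-U_2U_2'^T\|_F\le\tau\big(\|U_1-U_2\|_F+\|U_1'-U_2'\|_F\big).
\]

\paragraph{Decoupling.} A direct computation gives $\E\langle AY,YA\rangle=((\Tr Y)^2+\langle Y,Y^T\rangle)/n$. Write $A=(G+G')/\sqrt2$ and $A'=(G-G')/\sqrt2$ with independent GOE matrices $G,G'$. Then $A'$ is an independent copy of $A$, and
\[
\langle AY,YA\rangle-\langle A'Y,YA'\rangle=\langle G,YG'Y^T\rangle+\langle G',YGY^T\rangle .
\]
By Jensen's inequality and $\E\|G'\|_\op\le C$, it suffices to prove the following for every fixed symmetric $N$ with $\|N\|_\op\le1$:
\begin{equation}\label{eq:dec}
\E\sup_{Y\in\cS}|\langle G,YNY^T\rangle|\le C(\sqrt\theta+\theta\ell).
\end{equation}

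\paragraph{Small singular values.} Let $\tau=(\theta n)^{-1/2}$, and obtain $\bar Y$ from $Y$ by lowering to $\tau$ every singular value above $\tau$. The map $Y\mapsto\bar Y$ is the Frobenius projection onto the convex set $\{\|\cdot\|_\op\le\tau\}$, so it is $1$-Lipschitz. By Sudakov--Fernique, the set $\cU=\{\bar Y,\bar YN:Y\in\cS\}$ satisfies $\gw(\cU)\le2\gw(\cS)$. Applying \eqref{eq:sub} with $r=1$ to each column, and then Cauchy--Schwarz, gives $\gw(\cS)\le C\theta n$. Hence \eqref{eq:chevet} yields
\[
\E\sup_{Y\in\cS}|\langle G,\bar YN\bar Y^T\rangle|\le C\sqrt\theta .
\]

\paragraph{Large singular values.} Order the right singular vectors of $Y$ by decreasing singular value. For $r=1,2,4,\dots$, let $O_r$ have as columns those with index in $[r,2r)$. Let $P_r=O_rO_r^T$, and let $P_{\ge r}$ project onto those with index at least $r$. Then $\|YP_{\ge r}\|_\op\le r^{-1/2}$.

We can write $\bar Y=YD$, where $D$ is a contraction that is diagonal in this basis and acts as the identity on the indices above $\theta n$. Thus $YNY^T-\bar YN\bar Y^T=YHY^T$ with $H=N-DND$. We have $\|H\|_\op\le2$, and $P_{\ge r}HP_{\ge r}=0$ for $r>\theta n$. Therefore
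\[
H=\sum_{r\le\theta n}\big(P_rHP_{\ge r}+P_{\ge2r}HP_r\big),
\]
where $r$ runs over powers of two. Since $G$ and $H$ are symmetric,
\[
\langle G,YHY^T\rangle=4\sum_{r\le\theta n}\big\langle G,(YO_r)(YO_r')^T\big\rangle,\qquad O_r':=\tfrac14(P_{\ge r}+P_{\ge2r})HO_r .
\]
Both $YO_r$ and $YO_r'$ belong to the deterministic set
\[
\cU_r=\{YO:\ Y\in\cS,\ O\in\R^{n\times r},\ \|O\|_\op\le1,\ \|YO\|_\op\le r^{-1/2}\}.
\]
For $YO$ in this set, the sparsity of the columns of $Y$ gives
\[
\langle\Gamma,YO\rangle\le\sqrt r\,\|\Gamma^TY\|_F\le\sqrt r\max_{|T|=s}\|\Gamma_T\|_\op .
\]
By \eqref{eq:sub} and \eqref{eq:chevet}, the expected supremum of the modulus of the $r$-th term is at most $C(\sqrt{r/n}+\theta)$. Summing over $r$ proves \eqref{eq:dec}.\qed

\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}

We use moment counting on trees, as is common in the analysis of message passing algorithms \cite{BLM}.

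\paragraph{Moments of tree polynomials.} Call a symmetric random matrix \emph{admissible} if its $(i,j)$ entry is a function of $(A_{ij},B_{ij})$ that is centered, is bounded by $1$ and has variance at most $4/n$. The matrices $A$, $B$ and $(B-A)/(2\omega)$ are admissible, and so is $A$ with a fixed symmetric set of entries replaced by zeros. A \emph{tree vector of size $m$} is a vector built from copies of $\ones$ by entrywise products and $m$ multiplications by admissible matrices. We claim that such a vector $f$ satisfies, for even $q$ and $m\ge1$,
\begin{equation}\label{eq:mom}
\|f_i\|_{L^q}\le(4qm)^m .
\end{equation}

Indeed, $f_i^q$ is a sum over the labelings by $[n]$ of a rooted tree with $N=qm$ edges, with the root labeled $i$. Each summand is a product of matrix entries, one per edge. Group the labelings by the partition that they induce on the vertices. There are at most $(N+1)!\le(2N)^N$ partitions, and a partition with $b+1$ blocks comes from at most $n^b$ labelings. The image of the tree is connected, so it uses $b'\ge b$ distinct unordered pairs of labels. The summand has mean zero unless every pair occurs at least twice. In that case $b'\le N/2$, and the mean has modulus at most $(4/n)^{b'}$. Each partition thus contributes at most $2^N$, which proves \eqref{eq:mom}.

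Fix an even $q\in[\ell,2\ell]$. If $f,g$ are tree vectors of total size $m\ge1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:mom2}
\|f_ig_j\|_{L^q}\le(16\ell m)^m .
\end{equation}
By Markov's inequality, a random variable exceeds $\sqrt\ell$ times its $L^q$ norm in modulus with probability at most $\ell^{-\ell/2}$. This gives the bounds on $d$ and $h$ in (i). The bounds on operator norms follow from the matrix Bernstein inequality, with variance parameter at most $4$ and summands of norm at most $\omega$.

\paragraph{Parts (ii) and (iii).} Each entry of $\Theta_B$ is a signed sum of four products $f_ig_j$ of total size $2$. More generally, each entry of $\cH_B(\Theta_B^{\odot r})$ is a signed sum of $4^{r+1}$ products of total size $2r+2$. For $r\le\ell$, \eqref{eq:mom2} yields
\[
\big\|\alpha^r\cH_B(\Theta_B^{\odot r})_{ij}\big\|_{L^q}\le C\ell^2(r+1)^2(C/\ell)^r,
\]
and the same holds with $A$ in place of $B$. To compare the two, replace the occurrences of $B$ by $A$ one at a time. The change in each product is a sum of at most $2r+2$ terms. Each term is $2\omega$ times a product of the same size that contains $(B-A)/(2\omega)$. Hence
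\[
\big\|\alpha^r\big(\cH_B(\Theta_B^{\odot r})-\cH_A(\Theta_A^{\odot r})\big)_{ij}\big\|_{L^q}\le C\omega\ell^2(r+1)^3(C/\ell)^r .
\]
The case $r=0$ proves the statements on $\Theta_A$ and $\Theta_B$.

Now truncate the exponential series of $Q_A$ and $Q_B$ at order $\lfloor\ell\rfloor$. Summing the last two displays over $r$ and applying Markov's inequality gives, for the truncated series, the bounds $O(\ell^{5/2})$ in (ii) and $O(\omega\ell^{5/2})$ in (iii). Since the entries of $\alpha\Theta_A$ and $\alpha\Theta_B$ are at most $\ell^{-2}$ in modulus, those of the remainders are at most $\ell^{-\ell}$. The operators $\cH_A$ and $\cH_B$ increase $\|\cdot\|_{\max}$ by a factor of at most $4n^2$, so the remainders contribute $o(\omega)$.

\paragraph{Part (iv).} Define the entire functions
\[
\psi_k(x)=\sum_l(A^2)_{kl}\exp\big(\alpha(2d_lx-h_l)\big),\qquad\text{so that}\qquad(A^2Q_A)_{kj}=e^{-\alpha h_j}\psi_k(d_j).
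\]
For complex $x$ with $|x|\le2\ell^2$, the exponents are at most $5/\ell$ in modulus. Truncating at order $\lfloor\ell\rfloor$ as above gives
\[
\sup_{|x|\le2\ell^2}|\psi_k(x)|\le1+\sum_{a+b\le\ell}(4\alpha\ell^2)^a\alpha^b\,\big|\big(A^2(d^{\odot a}\odot h^{\odot b})\big)_k\big| .
\]
The tree vector in the term $(a,b)$ has size $a+2b+2$. By \eqref{eq:mom2}, that term has $L^q$ norm at most $C\ell^2(a+b+1)^2(C/\ell)^{a+b}$. The supremum is therefore at most $\ell^3/2$ w.o.p.

Cauchy's estimate now gives $|\psi_k'(x)|\le\ell/2$ for $|x|\le\ell^2$. Both partial derivatives of $(x,t)\mapsto e^{-\alpha t}\psi_k(x)$ are thus bounded by $\ell$ on $[-\ell^2,\ell^2]\times[-\ell^3,\ell^3]$. This box contains all the points $(d_j,h_j)$, and (iv) follows.\qed

\end{document}
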